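\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\regret}{\operatorname{Regret}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\AlgA}{\texttt{A}}
\newcommand{\AlgB}{\texttt{B}}
\newcommand{\AlgL}{\texttt{L}}
\newcommand{\CAOS}{\texttt{CAOS}}
\newcommand{\LOCK}{\texttt{LOCKSTEP}}
\newcommand{\REST}{\texttt{REST}}

\title{Strategic Collaboration in Multi-Armed Bandits:\\ Unverifiable Rewards and the Price of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ long-lived strategic agents who face one $K$-armed Bayesian bandit for $T$ steps and can pay each other only in information. Barnea, Schlisselberg and Mansour (2026) sustain collaboration when arms and rewards are both verifiable, with a guarantee that charges every agent for the worst arm played in each step. We weaken their assumption and strengthen their benchmark to $\OPT$, the least average regret of any cooperative algorithm.

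We give an exact Nash equilibrium in which agents are free to lie about rewards. It matches every symmetric algorithm and has regret at most $\OPT+K$. With verifiable rewards, we give an $\varepsilon$-Nash equilibrium with regret at most $\OPT+\ln(1/\varepsilon)$ for any number of arms, and we prove that no mechanism improves the order of this additive term. Finally, if arms are unverifiable, every equilibrium on some two-armed prior has regret $\Omega(\sqrt T/m^{3/8})$. Thus the cooperative rate $\sqrt{T/m}$ requires verifiable arms, but not verifiable rewards.
\end{abstract}

\section{Introduction}

When several agents face the same multi-armed bandit (MAB), one agent's exploration is useful to all the others. Pooling the observations of $m$ agents reduces the worst-case regret of each from order $\sqrt{KT}$ to roughly $\sqrt{KT/m}$. A self-interested agent, however, would rather receive observations than pay for them.

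Barnea, Schlisselberg and Mansour \cite{BSM} model this conflict with agents who stay for the whole horizon and have neither money nor contracts. Their mechanism, \CAOS{}, turns a cooperative algorithm $\AlgA$ into a Nash equilibrium in which every agent has regret at most $\regret_{\max}(\AlgA)$. This quantity adds up, over time, the largest expected gap that any agent suffers under $\AlgA$. It equals the individual regret when $\AlgA$ is symmetric, meaning that all agents pull the same arm.

They leave two questions about this theorem open. The first concerns verifiability: \CAOS{} requires agents to prove both what they did and what they observed. A hospital may be able to document which treatment it gave, yet be unable to certify the outcome. The second concerns the benchmark. An algorithm in which one agent explores while the rest exploit is charged by $\regret_{\max}$ as though everyone explored. They ask for sharper bounds in this asymmetric case, or for impossibility results.

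\textbf{Our Contributions.}
We give upper and lower bounds for both questions. Our benchmark is $\OPT$, the least average regret attainable by obedient agents. It satisfies $\OPT\le\regret_{\max}(\AlgA)$ for every $\AlgA$. On some priors $\OPT\le2$ while $\regret_{\max}(\AlgA)\ge\sqrt T/2$ for every $\AlgA$ (Proposition~\ref{prop:sep}).

\begin{itemize}
\item \textbf{Exact equilibrium without verifiable rewards.} Our mechanism \LOCK{} verifies arms only, and truthful reporting is a Nash equilibrium for every prior (Theorem~\ref{thm:lock}). It retains the guarantee of \CAOS{} against all symmetric algorithms. It also has regret at most $\OPT+\E\sum_a\Delta_a\le\OPT+K$, where $\Delta_a$ is the gap of arm $a$ (Theorems~\ref{thm:sym} and~\ref{thm:asym}).

\item \textbf{A guarantee independent of $K$, $m$ and $T$.} With verifiable rewards and shared randomness, our mechanism \REST{} is an $\varepsilon$-Nash equilibrium with regret at most $\OPT+\ln(1/\varepsilon)$ (Theorems~\ref{thm:rest} and~\ref{thm:asym}). Here $\varepsilon$ bounds the gain from deviating over the entire horizon.

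\item \textbf{A matching lower bound.} On some priors, every $\varepsilon$-Nash equilibrium has regret $\OPT+\Omega(\log(1/\varepsilon))$, even with full verifiability and a trusted mediator (Theorem~\ref{thm:lb}). The worst-case additive price of stability is therefore $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$. Exact equilibria can lose $\Omega(T)$ when $K$ is unrestricted.

\item \textbf{Arms must be verifiable.} If arms are hidden, every Nash equilibrium on some two-armed prior has regret $\Omega(\sqrt T/m^{3/8})$, even if all rewards are public (Theorem~\ref{thm:hidden}).
\end{itemize}

\subsection{Related Work}

The closest work is \cite{BSM}, and we know of no later improvement of its guarantees. We take from it the model, the idea of checking arms before releasing rewards, and the use of solo play as a fallback.

Bolton and Harris \cite{BH} exhibit free-riding when observations are public. Heidhues, Rady and Strack \cite{HRS} study observed actions, private payoffs and cheap talk, with one safe arm and one risky arm on which a success is conclusive. Under conditions on the parameters, they support the optimal symmetric profile in equilibrium. Renault, Solan and Vieille \cite{RSV} study private payoffs without communication. Theorem~\ref{thm:lock} is in the spirit of \cite{HRS}, but holds for all priors and any number of arms. It uses the fact that here an agent can also conceal her actions.

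Incentivized exploration \cite{KMP,MSS} concerns agents who act once. Karimireddy, Guo and Jordan \cite{KGJ} and Chen, Zhu and Kandasamy \cite{CZK} deter free-riding, and in the latter case fabrication, by degrading the information returned to an agent. Their problems are one-shot learning tasks.

Several of our tools have precedents. That an optimal profile of a common-interest game is an equilibrium is a familiar principle \cite{McL}. Our simulation by stored samples adapts the queue reduction for delayed feedback of Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. Radner \cite{Rad} used $\varepsilon$-equilibria to prevent finitely repeated games from unraveling, and Neyman \cite{Ney} showed that exponentially small uncertainty about the horizon suffices. \REST{} applies this idea to the remaining value of collaboration in place of the remaining time. Weighted sums of deviations are the standard dual certificates for correlated equilibria \cite{HS}. The difficulty of disciplining agents whose hidden actions barely affect a noisy signal appears in \cite{FLP}.

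\section{Problem Formulation}

\paragraph{Bayesian Multi-Armed Bandit.}
An instance is drawn once from a known prior $Q$. It assigns each arm $a\in[K]$ a distribution on $[0,1]$ with mean $\mu_a$, and we write $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$. The prior may correlate the arms arbitrarily. In step $t\in[T]$, each of $m\ge2$ agents pulls an arm $a_i^t$ and privately observes an independent sample from it. Agent $i$ maximizes her expected total reward. Equivalently, she minimizes
\[
\regret_i=\E\sum_{t=1}^T\Delta_{a_i^t}.
\]

\paragraph{Interaction Protocol.}
The pulls of each step are followed by rounds of private messages. Arms are \emph{verifiable} if an agent can send an unforgeable certificate that shows which arm she pulled in this step and conveys nothing else. Verifiable rewards are defined in the same way. An agent may always withhold a certificate, and she may lie in any uncertified message.

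\paragraph{Equilibria.}
A strategy profile $\pi$ is an \emph{$\varepsilon$-Nash equilibrium} if $\regret_i(\pi)\le\regret_i(\pi_i',\pi_{-i})+\varepsilon$ for every agent $i$ and strategy $\pi_i'$. The case $\varepsilon=0$ is a Nash equilibrium.

\paragraph{Algorithms.}
A \emph{cooperative algorithm} $\AlgA$ maps the data $\calH^t$, consisting of all arms and rewards before step $t$, to a vector of $m$ arms. It is \emph{symmetric} if these arms are always equal. Define
\[
\regret_{\rm avg}(\AlgA)=\frac1m\sum_{i}\regret_i(\AlgA),\qquad
\regret_{\max}(\AlgA)=\E\sum_{t=1}^T\max_i\E\big[\Delta_{a_i^t}\mid\calH^t\big],
\]
and let $\OPT=\min_{\AlgA}\regret_{\rm avg}(\AlgA)$. Backward induction gives three deterministic algorithms, each optimal also among randomized ones: a cooperative algorithm $\AlgA^*$ attaining $\OPT$, an optimal symmetric algorithm $\AlgL$, and an optimal single-agent algorithm $\AlgB$. We write $S_t(h)$ for the expected regret of $\AlgB$ over steps $t,\dots,T$ when it starts with data $h$. An agent whose only information about the instance is $h$ and her own future rewards cannot do better than $S_t(h)$.

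In this notation, the earlier result reads as follows.

\begin{theorem}[{\cite[Theorems 3.4, 4.1 and 4.2]{BSM}}]\label{thm:BSM}
If arms and rewards are verifiable, then for every deterministic cooperative algorithm $\AlgA$ there is a Nash equilibrium with $\regret_i\le\regret_{\max}(\AlgA)$ for all $i$.
\end{theorem}

We use this theorem only in Corollary~\ref{cor:sqrt}.

\section{The Mechanisms}

In both mechanisms every agent starts \emph{active}. An agent who becomes \emph{inactive} stays so: she plays $\AlgB$ and never sends another message. Each step has two rounds of communication. A message that is not exactly of the required form counts as missing, and messages outside these rounds are ignored.

\subsection{The LOCKSTEP protocol}

Only arms are verifiable here, and \LOCK{} makes no attempt to detect false rewards. It arranges that a liar must herself pull every arm to which she steers the group. Since the group already runs the optimal symmetric algorithm, steering cannot help her.

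\begin{algorithm}[h]
\caption{\LOCK{}: step $t$ for an active agent}
\begin{algorithmic}[1]
\State Apply $\AlgL$ to your record, pull the resulting arm $a$, and observe the reward.
\State Send your arm certificate to everyone.
\State Unless every other agent sends her own certificate for $a$, become inactive and \Return
\State Report your reward to everyone, without a certificate.
\State Unless every other agent reports a number in $[0,1]$, become inactive and \Return
\State Add $a$ and the $m$ reports to your record.
\end{algorithmic}
\end{algorithm}

On records that are impossible under $Q$, we define $\AlgL$ and $\AlgB$ arbitrarily.

\subsection{LOCKSTEP is a Nash equilibrium}

Let $\pi$ be the profile in which everyone follows \LOCK{}. A deviating agent may tell different lies to different agents, withhold messages selectively, and leave at any time. One lemma covers all of these.

\begin{lemma}\label{lem:sim}
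For every agent $i$ and strategy $\pi_i'$, some randomized symmetric algorithm has regret exactly $\regret_i(\pi_i',\pi_{-i})$.
\end{lemma}

\begin{proof}
The algorithm simulates the game under $(\pi_i',\pi_{-i})$. In step $t$ it has all $m$ real agents pull the arm chosen by the simulated agent $i$, and it hands her the $i$th reward.

Call the step \emph{aligned} if all simulated agents other than $i$ are active and choose the same arm as $i$. In an aligned step, the algorithm hands them the other $m-1$ rewards, which have the correct distribution, and simulates both rounds of messages.

Consider the first step that is not aligned, and any active agent $j\ne i$. Either some agent other than $i$ is inactive, or some agent pulled an arm different from $j$'s. In both cases $j$ misses a matching certificate and becomes inactive before reporting. Her only message in this step is her arm certificate, which does not depend on her new reward. Afterwards all agents other than $i$ are silent. Hence, from this step on, the view of agent $i$ can be simulated without any other agent's rewards.

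The instance and the arms of agent $i$ therefore have the same joint distribution in the simulation as in the game.
\end{proof}

\begin{theorem}\label{thm:lock}
For every prior, \LOCK{} is a Nash equilibrium when only arms are verifiable.
\end{theorem}

\begin{proof}
Under $\pi$ the agents execute $\AlgL$, so each has the least regret of any symmetric algorithm. By Lemma~\ref{lem:sim}, no deviation gives less.
\end{proof}

\subsection{Perfect Bayesian equilibrium}

The threat of silence is credible, because speaking is useless when everyone else will remain silent. We make this precise for broadcast communication. By a perfect Bayesian equilibrium we mean a profile that is optimal at every private history, under beliefs that follow Bayes' rule wherever it applies.

\begin{proposition}\label{prop:pbe}
Suppose each step has two rounds of broadcast messages, rewards and messages take finitely many values, and every reward value has positive probability on every arm in every instance. Then some perfect Bayesian equilibrium has the same outcome as \LOCK{}.
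\end{proposition}

The proof is in Appendix~\ref{app:eq}.

\subsection{The REST protocol}

We now assume, as in \cite{BSM}, that rewards are also verifiable. We also use shared randomness, drawn afresh at the start of each step. Fix $\varepsilon\in(0,1)$ and a deterministic cooperative algorithm $\AlgA$. Let $U_t(h)$ be its expected average regret over steps $t,\dots,T$ given data $h$. The \emph{surplus} from collaboration is
\[
Z_t=S_t(\calH^t)-U_t(\calH^t).
\]

Assigning the coordinates of $\AlgA$ at random equalizes the agents' prospects, but an agent who draws a bad arm may gain up to $1$ by leaving. Stopping once the surplus falls below a known threshold does not remove this temptation, since just above the threshold little collaboration is left to lose. Rotation with Exponential Stopping (\REST{}) therefore stops at random as the surplus reaches new lows. It starts from $c_0=\ln(1/\varepsilon)$.

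\begin{algorithm}[h]
\caption{\REST{}: step $t$ for an active agent $i$}
\begin{algorithmic}[1]
\State Set $c_t=\min\{c_{t-1},Z_t\}$. If $c_t\le0$, become inactive and \Return
\State With shared probability $1-e^{c_t-c_{t-1}}$, become inactive and \Return
\State Draw a shared uniform shift $s\in\mathbb Z_m$. Pull coordinate $i+s \pmod m$ of $\AlgA(\calH^t)$.
\State Send your arm certificate to everyone.
\State Unless every other agent certifies her assigned arm, become inactive and \Return
\State Send your reward certificate to everyone.
\State Unless every other agent certifies her reward, become inactive and \Return
\State Form $\calH^{t+1}$, indexing the new observations by the coordinates of $\AlgA$.
\end{algorithmic}
\end{algorithm}

We say that the group \emph{continues} in step $t$ if it passes lines 1 and 2. Suppose everyone follows \REST{}. Let $Y_t(h,c)$ be an agent's expected regret over steps $t,\dots,T$, given that all agents are active at the start of step $t$, with $\calH^t=h$ and $c_{t-1}=c>0$. Put $\varphi(c)=c-1+e^{-c}$, so that $0\le\varphi(c)\le c$.

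\begin{lemma}\label{lem:cont}
For all $t\le T+1$, data $h$ and $c>0$,
\[
Y_t(h,c)\le\min\{S_t(h),\;U_t(h)+\varphi(c)\}.
\]
Moreover, given that the group continues in step $t$, and given the shift, each agent's expected remaining regret is at most $S_t(\calH^t)+e^{-c_t}$.
\end{lemma}

\begin{proof}
We use backward induction, starting from $Y_{T+1}=S_{T+1}=U_{T+1}=0$. If the group stops in step $t$, the remaining regret is $S_t=U_t+Z_t$. If it continues, then averaging over the shift and applying the induction hypothesis bounds the remaining regret by $U_t+\varphi(c_t)$. Since $\varphi(c_t)\le c_t\le Z_t$, this shows $Y_t\le S_t$.

For the other bound there are three cases. If $Z_t\le0$, then $Y_t=S_t\le U_t$. If $Z_t\ge c$, the group continues surely and $c_t=c$. If $0<Z_t<c$, it continues with probability $q=e^{Z_t-c}$, and
\[
Y_t-U_t\le(1-q)Z_t+q\,\varphi(Z_t)=Z_t-q+e^{-c}\le\varphi(c),
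\]
because $q\ge1+Z_t-c$.

Conditioning on the shift changes an agent's expected gap in step $t$ by at most $1$, and does not affect later steps. Her remaining regret is then at most $U_t+\varphi(c_t)+1=U_t+c_t+e^{-c_t}\le S_t+e^{-c_t}$.
\end{proof}

\subsection{REST is an approximate Nash equilibrium}

\begin{theorem}\label{thm:rest}
For every prior and every deterministic $\AlgA$, \REST{} is an $\varepsilon$-Nash equilibrium.
\end{theorem}

\begin{proof}[Proof sketch]
Any deviation ends the flow of information. By Lemma~\ref{lem:cont}, withholding a certificate gains nothing, and pulling a wrong arm in step $t$ gains at most $e^{-c_t}$. The stopping probabilities make $e^{-c_t}\one\{\text{the group continues in step }t\}$ a supermartingale that starts at $\varepsilon$. So no rule for choosing when to deviate gains more than $\varepsilon$. The full proof is in Appendix~\ref{app:eq}.
\end{proof}

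\section{Regret Guarantees}

We first recover the symmetric case of Theorem~\ref{thm:BSM} without verifiable rewards. We then compare both mechanisms with $\OPT$, and close with examples.

\subsection{Symmetric algorithms}

\begin{theorem}\label{thm:sym}
For every agent $i$ and every symmetric $\AlgA$, we have $\regret_i(\LOCK)\le\regret_i(\AlgA)$.
\end{theorem}

\begin{proof}
Under \LOCK{} the agents execute $\AlgL$, which is optimal among symmetric algorithms.
\end{proof}

\subsection{Asymmetric algorithms}

A \emph{sequential algorithm} makes $mT$ pulls one at a time. Every cooperative algorithm is of this kind once the pulls within a step are ordered.

\begin{lemma}\label{lem:queue}
Fix a deterministic sequential algorithm, and let $N_a$ be its number of pulls of arm $a$. For every integer $0\le s\le T$ there is a deterministic cooperative algorithm $\AlgA_s$, symmetric after step $s$, with
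\[
\regret_{\max}(\AlgA_s)\le s+\E\sum_a\Delta_a\Big(\frac{N_a}{m}+\one\{N_a>sm/K\}\Big).
\]
\end{lemma}

\begin{proof}
Use the first $s$ steps to store $n_0=\lfloor sm/K\rfloor$ samples of each arm in a queue. Then simulate the sequential algorithm, answering each request with the oldest unused sample of the requested arm. If that queue is empty, first spend one real step in which all $m$ agents pull the arm.

Given the instance, the answers are independent samples of the requested arms, so the simulation is faithful. Run to completion, it would spend $\lceil(N_a-n_0)^+/m\rceil$ real steps on arm $a$. These numbers sum to at least $(mT-Kn_0)/m\ge T-s$, so $\AlgA_s$ is defined up to step $T$. Cutting it off there only removes nonnegative regret. The first $s$ steps cost at most $s$, and $\lceil(N_a-n_0)^+/m\rceil\le N_a/m+\one\{N_a>sm/K\}$.
\end{proof}

\begin{theorem}\label{thm:asym}
For every prior and every agent $i$,
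\[
\regret_i(\LOCK)\le\OPT+\E\sum_a\Delta_a,\qquad
\regret_i(\REST)\le\regret_{\rm avg}(\AlgA)+\ln(1/\varepsilon).
\]
In particular, \REST{} with $\AlgA=\AlgA^*$ has regret at most $\OPT+\ln(1/\varepsilon)$.
\end{theorem}

\begin{proof}
For \LOCK{}, apply Lemma~\ref{lem:queue} to $\AlgA^*$ with $s=0$, note that $\E\sum_a\Delta_aN_a/m=\OPT$, and use Theorem~\ref{thm:sym}. For \REST{}, apply Lemma~\ref{lem:cont} with $t=1$ and $\varphi(c_0)\le c_0$.
\end{proof}

When rewards are verifiable and $\OPT$ is much smaller than $K$, exact equilibria can do better.

\begin{corollary}\label{cor:sqrt}
If arms and rewards are verifiable, some Nash equilibrium gives every agent regret at most $\OPT+2\sqrt{K\cdot\OPT}+1$.
\end{corollary}

\begin{proof}
Let $s=\lfloor\sqrt{K\cdot\OPT}\rfloor+1$. If $s>T$, any equilibrium satisfies the bound. Otherwise apply Lemma~\ref{lem:queue} to $\AlgA^*$. Since $\one\{N_a>sm/K\}\le KN_a/(sm)$, we get $\regret_{\max}(\AlgA_s)\le s+\OPT+K\cdot\OPT/s$. Now apply Theorem~\ref{thm:BSM}.
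\end{proof}

\subsection{Examples}

The proofs for this subsection are in Appendix~\ref{app:ex}.

\textbf{Worst-case regret.}
With Thompson Sampling, \cite{BSM} obtains $\tilde O(\sqrt{KT/m}+K)$. We obtain this rate without logarithmic factors, verifiable rewards or shared randomness.

\begin{corollary}\label{cor:moss}
For every prior, \LOCK{} has regret $O(\sqrt{KT/m}+K)$.
\end{corollary}

\textbf{Successive Elimination.}
The gap-dependent bounds of \cite{BSM} either carry an additive $K$ or replace every gap by the smallest one. The next bound does neither.

\begin{corollary}\label{cor:se}
With Successive Elimination as $\AlgA$, \REST{} has regret
\[
O\Big(\E\sum_{a:\Delta_a>0}\frac{\log(KmT)}{m\Delta_a}+\log\frac K\varepsilon\Big).
\]
\end{corollary}

\textbf{Sequential search.}
No choice of base algorithm brings the bound of Theorem~\ref{thm:BSM} close to $\OPT$ in general.

\begin{proposition}\label{prop:sep}
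For every $m\ge2$ and $T=m^2$, there is a prior with $\OPT\le2$ and $\regret_{\max}(\AlgA)\ge\sqrt T/2$ for every $\AlgA$.
\end{proposition}

On this prior, \REST{} with $\varepsilon=T^{-100}$ has regret $O(\log T)$.

\section{Lower Bounds}

Our lower bounds hold for every \emph{communication scheme}. By this we mean any randomized rule that determines, from the past arms, rewards and messages, what each agent may send and what she receives. This includes certificates, shared randomness and trusted mediators. The scheme has no other access to the instance, and each agent chooses her own arm and sees her own reward. A scheme \emph{hides arms} if its rule does not depend on the arms pulled. Such a scheme may still publish every reward.

\subsection{The additive logarithm is necessary}

\begin{theorem}\label{thm:lb}
There are absolute constants $c,C>0$ with the following property. For every integer $D\ge1$ there is a prior with $m=2$, $T=2000D$ and $K=2^{O(D)}$ such that, under every communication scheme and for every $0\le\varepsilon\le0.9^D$, every $\varepsilon$-Nash equilibrium satisfies
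\[
\regret_i\ge\OPT+cD-C\qquad(i=1,2).
\]
\end{theorem}

Choosing $D=\lfloor\log_{10/9}(1/\varepsilon)\rfloor$ matches the additive term of \REST{} up to a constant factor. For $\varepsilon=0$ the loss is $\Omega(T)$, and also $\Omega(\log K)$.

\begin{proof}[Proof sketch]
The prior hides a chain of $D$ arms, each of which reveals the next. Advancing one link costs the explorer about $g$ and benefits each agent by slightly more than $g/2$. The pair should therefore explore, but nobody wants to explore the last link.

This does not yet make cooperation unravel. A mediator can keep an agent uninformed and sometimes send her to a false arm, so that she always has something to lose. We therefore combine two families of deviations, with weights that grow exponentially along the chain. Unless someone guesses a hidden arm, their weighted gain is exponentially large in the number of links explored. Since each deviation gains at most $\varepsilon$ in expectation, only $O(1)$ links are explored on average. The full proof is in Appendix~\ref{app:lb}.
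\end{proof}

\subsection{Verifiable arms are necessary}

\begin{theorem}\label{thm:hidden}
For all $m$ and $T\ge10^4m^{3/4}$, there is a prior on two Bernoulli arms such that, under every communication scheme that hides arms, every Nash equilibrium satisfies
\[
\regret_i\ge\frac{\sqrt T}{1100\,m^{3/8}}\qquad\text{for all }i.
\]
\end{theorem}

For $m=T$ this is $\Omega(T^{1/8})$, whereas \LOCK{} has regret $O(1)$ once arms are verifiable.

\begin{proof}[Proof sketch]
One arm is safe, and the other is risky and probably slightly worse. An agent can replace a block of risky pulls by safe ones with little chance of detection. Her number of risky pulls must therefore have a geometric tail, up to an error proportional to the probability that the pooled data already favor the risky arm. That probability starts exponentially small in $m^{1/4}$. It can grow, because exploration can be disguised as exploitation, but too slowly to matter within $T$ steps. The full proof is in Appendix~\ref{app:hidden}.
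\end{proof}

\section{Discussion and Future Work}

Of the two verifiability assumptions in \cite{BSM}, the one on arms is necessary and sufficient for the worst-case rate $O(\sqrt{KT/m}+K)$. With both assumptions and shared randomness, the additive price of $\varepsilon$-stability is $\Theta(\log(1/\varepsilon))$.

Several questions remain. For exact equilibria, we place the worst-case additive loss only between $\Omega(\log K)$ and $K$. We do not know whether the guarantees of \REST{} and Corollary~\ref{cor:sqrt}, or the asymmetric case of Theorem~\ref{thm:BSM}, survive without verifiable rewards. We have no upper bound matching the exponent $3/8$. Finally, like \CAOS{}, our mechanisms solve Bayesian dynamic programs, and efficient versions would be of interest.

\appendix

\section{The Mechanisms and Equilibria}\label{app:eq}

\begin{proof}[Proof of Proposition~\ref{prop:pbe}]
Treat a report outside the finite reward set as missing, and let each agent apply the tests to her own messages too. All agents then hold the same record and become inactive together. The proof of Theorem~\ref{thm:lock} is unaffected.

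Each agent believes that the reports made by the others while active were true. She draws no inference about the instance from a failed test or from any later message, and otherwise uses Bayes' rule.

After a failed test, the others are silent whatever she does. Silence, together with optimal solo play under her belief, is then a best response.

Before a failed test, suppose first that she has not deviated. By full support her history has positive probability under $\pi$, so following $\pi$ is optimal by Theorem~\ref{thm:lock}. Suppose instead that she has deviated. Her history still has positive probability under her own past choices and $\pi_{-i}$, so she believes that nobody else has deviated. Prescribe a best response to $\pi_{-i}$ at all such histories, by backward induction. This changes only behavior that follows an agent's own undetected deviation, to which the others assign probability zero. Their incentives are therefore unchanged.
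\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rest}]
Fix agent $i$ and a deviation $\pi_i'$, which we may take to be deterministic. Couple the deviating play with the compliant play until $\pi_i'$ first departs from the protocol. Below, $\calH^t$ and $c_t$ refer to the compliant play. If the two plays differ, exactly one of the following cases occurs, for exactly one $t$.

\textbf{Case 1: the group stops in step $t$, before any departure.}
The other agents are silent from then on. Agent $i$ has expected remaining regret at least $S_t(\calH^t)$, which compliance attains.

\textbf{Case 2: the group continues in step $t$, and the first departure is a message in that step.}
Her regret in step $t$ is unchanged. Some agent $j\ne i$ becomes inactive in step $t$. In step $t+1$, every remaining active agent misses $j$'s arm certificate and becomes inactive before sending a reward. Thus agent $i$ learns nothing about the instance from the others beyond $\calH^{t+1}$. Whether this case occurs is determined by $\calH^{t+1}$ and the shared draws through step $t$. Given these, her expected regret after step $t$ is at least $S_{t+1}(\calH^{t+1})$. By Lemma~\ref{lem:cont}, compliance gives at most this much.

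\textbf{Case 3: the group continues in step $t$, and the first departure is the arm of that step.}
Call this event $E_t$. It is determined by $\calH^t$ and the shared draws through step $t$. Agent $i$ cannot certify her assigned arm, so nobody sends her a reward again, and her expected remaining regret is at least $S_t(\calH^t)$. By Lemma~\ref{lem:cont}, her conditional gain is at most $e^{-c_t}$.

Let $M_t=e^{-c_t}$ if the group continues in steps $1,\dots,t$, and $M_t=0$ otherwise. Then $M_0=\varepsilon$. Given $\calH^t$ and the earlier draws, an active group continues with probability at most $e^{c_t-c_{t-1}}$. Hence $(M_t)$ is a nonnegative supermartingale for the filtration generated by $\calH^t$ and the draws through step $t$. The events $E_t$ are disjoint and adapted to this filtration. By optional stopping, the total gain is at most $\E\sum_tM_t\one_{E_t}\le\varepsilon$.
\end{proof}

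\section{Examples}\label{app:ex}

\begin{proof}[Proof of Corollary~\ref{cor:moss}]
The algorithm MOSS \cite{AB} has expected regret $O(\sqrt{Kn})$ over $n$ pulls on every instance with rewards in $[0,1]$. Apply Lemma~\ref{lem:queue} to it with $n=mT$ and $s=0$, and use Theorem~\ref{thm:sym}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:se}]
The algorithm is that of \cite{EMM}, and the analysis follows the one for delayed feedback in \cite{LSKM}. Hand out pulls cyclically among the surviving arms, resuming each step where the previous one ended. The counts of surviving arms then differ by at most one. Let $\Lambda=\ln(2KmT)$, and give an arm with $n$ samples the confidence radius $\sqrt{\Lambda/n}$. After each step, delete every arm whose interval lies strictly below that of another surviving arm.

By Hoeffding's inequality, all intervals are valid with probability at least $1-1/T$, and the complementary event contributes at most $1$. When they are valid, an optimal arm survives. A suboptimal arm $a$ is then deleted once it has more than $16\Lambda/\Delta_a^2+1$ samples, since both relevant radii are below $\Delta_a/4$. Let $k_a$ be the number of arms alive in the last step in which $a$ is alive. Then
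\[
N_a\le16\Lambda/\Delta_a^2+2+m/k_a.
\]
Order the arms from longest-lived to shortest-lived. The $r$th has $k_a\ge r$, so $\sum_a1/k_a\le1+\ln K$. Summing $\Delta_aN_a/m$ and applying Theorem~\ref{thm:asym} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $n=4mT$ and $v_0=1$, and let $v_1,\dots,v_m$ be independent and uniform in $[n]$. A safe arm pays $1-1/m$. The other arms are the pairs $(d,v)$ with $0\le d\le m$ and $v\in[n]$. For $d<m$, arm $(d,v_d)$ pays $v_{d+1}/(4n)$ and thereby announces $v_{d+1}$. Arm $(m,v_m)$ pays $1$, and all others pay $0$.

One agent can find $v_m$ in $m$ steps while the rest play safe. Each such step has average regret at most $2/m$, so $\OPT\le2$.

Now fix any $\AlgA$. By Lemma~\ref{lem:luck}, with probability at least $2/3$ no pull is lucky. On this event, as long as $v_m$ is unannounced, every arm other than the safe one has posterior mean at most $1/4$. If $v_m$ is eventually announced, then $m$ different steps each contribute at least $3/4$ to the sum defining $\regret_{\max}$. If it is not, all $m^2$ steps contribute at least $1/m$. Hence $\regret_{\max}(\AlgA)\ge\frac23\cdot\frac34m=\sqrt T/2$.
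\end{proof}

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

We make no attempt to optimize constants. Set
\[
\rho=0.9,\qquad J=200,\qquad\beta=10^{-3},\qquad g=10^{-6}\rho^{3J},\qquad b=(\tfrac12+\beta)g.
\]
We will use $b\le g$ and the numerical facts
\begin{equation}\label{eq:num}
\sum_{j\ge1}\rho^j=9,\qquad\sum_{j\ge1}j\rho^j=90,\qquad\max_{j\ge0}j\rho^j\le3.5,\qquad\sum_{j\ge J}j\rho^j\le10^{-5}.
\end{equation}

\paragraph{The prior.}
Let $T=2000D$ and $n=2T+\lceil2T^2\rho^{-D}\rceil$. Let $v_0=1$, and let $v_1,\dots,v_D$ be independent and uniform in $[n]$. For each \emph{name} $v\in[n]$ there are \emph{exploit arms} $X(d,v)$ at levels $0\le d\le D$ and \emph{probes} $P(d,v)$ at levels $0\le d<D$. Thus $K=(2D+1)n=2^{O(D)}$. An arm of level $d$ is \emph{right} if its name is $v_d$, and \emph{wrong} otherwise. Rewards are deterministic given the instance. Wrong arms pay $0$, while
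\[
X(d,v_d)\text{ pays }\frac12+\frac{bd}{T},\qquad
P(d,v_d)\text{ pays }\frac12-g\Big(1+\frac{\beta v_{d+1}}{2n}\Big).
\]
In particular, the right probe of level $d$ announces $v_{d+1}$.

Suppose one agent probes for $D$ steps while the other pulls $X(0,1)$, and then both pull $X(D,v_D)$. Since $D/T=\beta/2$, their average total reward is at least
\begin{equation}\label{eq:firstbest}
\frac T2+bD\Big(1-\frac\beta2\Big)-\frac{gD}{2}\Big(1+\frac\beta2\Big)\ge\frac T2+\frac{\beta gD}{4}.
\end{equation}
It suffices to show that in any $\varepsilon$-Nash equilibrium with $\varepsilon\le\rho^D$, each agent's expected reward is at most $T/2+C$. Fix such an equilibrium.

\paragraph{Notation.}
Let $\ell_i(t)$ be one plus the highest level of a right probe pulled by agent $i$ before step $t$, or $0$ if there is none. She knows $\ell_i(t)$ and $v_{\ell_i(t)}$ from her own rewards. Let $F=\max_i\ell_i(T+1)$.

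Call a play \emph{ordinary} if it has no lucky pull in the sense of Lemma~\ref{lem:luck}. By that lemma, a play fails to be ordinary with probability at most $\rho^D/T$. On an ordinary play, every right arm pulled has level at most $F$. Agent $i$'s total reward from step $t$ onward is therefore at most
\begin{equation}\label{eq:onpath}
(T-t+1)\Big(\frac12+\frac{bF}{T}\Big)-g\,R_i(t)-\frac12W_i(t),
\end{equation}
where $R_i(t)$ counts her right probes and $W_i(t)$ her wrong pulls in steps $t,\dots,T$.

\paragraph{The deviations.}
For each agent $i$ and level $d$ we define two strategies. Each follows her equilibrium strategy until it \emph{fires}, which may never happen.
\begin{itemize}
\item $\mathrm{Stop}(i,d)$ fires at the first step $t$ with $\ell_i(t)=d$. From then on she pulls $X(d,v_d)$.
\item $\mathrm{Try}(i,d)$ fires at the first step $t$ in which her equilibrium strategy selects a probe $P(d,v)$ and $\ell_i(t)\le d\le\ell_i(t)+J$. She pulls $X(d,v)$ instead. If it pays a positive reward, she keeps pulling it. Otherwise she pulls the right exploit arm of level $\ell_i(t)$ in all later steps.
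\end{itemize}
Let $\sigma_{i,d}$ and $\tau_{i,d}$ be the realized gains of Stop and Try over the equilibrium play, equal to $0$ if the deviation does not fire. They are functions of the instance and the equilibrium play, and each has expectation at most $\varepsilon$.

Suppose the play is ordinary and the deviation fires in step $t$. Then \eqref{eq:onpath} gives
\begin{align}
\sigma_{i,d}&\ge\tfrac12W_i(t)-b(F-d),&&\text{with }d\le F,\label{eq:stop}\\
\tau_{i,d}&\ge g\,R_i(t)-b(F-d)&&\text{if the selected probe is right},\label{eq:right}\\
\tau_{i,d}&\ge-b(F-d+J)&&\text{in all cases, with }d\le F+J.\label{eq:any}
\end{align}
To check \eqref{eq:any} for a wrong probe, note that both plays earn $0$ in step $t$. Afterwards the deviation loses at most $b(F-\ell_i(t))$, and $\ell_i(t)\ge d-J$.

Define
\[
\Gamma=\sum_{i=1}^2\sum_{d=0}^D\rho^{-d}\big(\tau_{i,d}+\beta\,\sigma_{i,d}\big).
\]
The weights sum to at most $21\rho^{-D}$. Hence $\E\Gamma\le21$, and $\Gamma\ge-21T\rho^{-D}$ on every play.

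\begin{lemma}\label{lem:path}
On every ordinary play, $\rho^F\Gamma\ge-360g\rho^{-J}$. If also $F\ge J$, then $\rho^F\Gamma\ge g/10$.
\end{lemma}

\begin{proof}
By \eqref{eq:num} and \eqref{eq:any}, the Try terms contribute at least $-2b\sum_{u\ge0}u\rho^{u-J}\ge-180g\rho^{-J}$ to $\rho^F\Gamma$. By \eqref{eq:stop}, the Stop terms contribute at least $-180\beta g$, even if we discard the terms $W_i(t)/2$. This proves the first claim. Now let $F\ge J$.

\textbf{Case 1: some $\mathrm{Try}(i,d)$ with $d\ge F-J$ fires on a wrong probe.}
Say this happens in step $t$, and let $\ell=\ell_i(t)\ge F-2J$. Then $\mathrm{Stop}(i,\ell)$ fires no later than step $t$, so its bound \eqref{eq:stop} counts this wrong pull. Restoring that discarded term adds at least $\beta\rho^{2J}/2=500g\rho^{-J}$. Hence $\rho^F\Gamma\ge140g\rho^{-J}\ge g/10$.

\textbf{Case 2: no such deviation fires on a wrong probe.}
Call a right probe of level $d$, pulled by $i$ in step $t$, a \emph{record} of $i$ if $d\ge\ell_i(t)$. The levels of her records increase strictly with time. Let
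\[
A_i=\{j\in[J]: i\text{ has a record at level }F-j\},\qquad n_i(j)=|A_i\cap[j]|.
\]
On an ordinary play every level below $F$ has a right probe, and the earliest one is a record. Thus $A_1\cup A_2=[J]$.

Let $j\in[J]$. If $\mathrm{Try}(i,F-j)$ fires, it fires at a record, so $j\in A_i$. Agent $i$ has $n_i(j)$ records from that step onward, so \eqref{eq:right} gives
\begin{equation}\label{eq:record}
\tau_{i,F-j}\ge g\big(n_i(j)-j/2-\beta j\big).
\end{equation}
Conversely, let $j\in A_i$ with $j<\max A_i$. At her record of level $F-j$, agent $i$ already has $\ell_i(t)>F-J$, so $\mathrm{Try}(i,F-j)$ fires. Thus only $j=\max A_i$ can belong to $A_i$ without firing.

We first sum as though every $j\in A_i$ fired. Put
\[
G_j=\sum_{i=1}^2\ \sum_{k\in A_i\cap[j]}\big(n_i(k)-k/2\big),\qquad G_0=0.
\]
Let $u=|A_1\cap A_2\cap[j]|$, so that $n_1(j)+n_2(j)=j+u$. By convexity,
\[
\sum_i\sum_{k\in A_i\cap[j]}n_i(k)=\sum_i\frac{n_i(j)(n_i(j)+1)}2\ge\frac{(j+u)^2}{4}+\frac{j+u}{2}.
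\]
The terms $k/2$ sum to at most $j(j+1)/4+uj/2$. Subtracting gives $G_j\ge j/4$. Summation by parts now yields
\[
\sum_i\sum_{j\in A_i}\rho^j\big(n_i(j)-j/2\big)
=\sum_{j<J}(\rho^j-\rho^{j+1})G_j+\rho^JG_J
\ge\frac14\sum_{j=1}^J\rho^j\ge2.24.
\]
To bound $\rho^F\Gamma/g$ from below, we subtract four corrections, using \eqref{eq:num}.
\begin{itemize}
\item An index $j=\max A_i$ that does not fire removes at most $j\rho^j/2$, since $n_i(j)\le j$. One of the two maxima equals $J$, so together they remove at most $1.76$.
\item The terms $\beta j$ in \eqref{eq:record} remove at most $180\beta=0.18$.
\item The Stop terms remove at most $180\beta=0.18$.
\item By \eqref{eq:any}, the Try terms with $d<F-J$ remove at most $4\sum_{j>J}j\rho^j\le0.01$.
\end{itemize}
No $\mathrm{Try}(i,d)$ with $d\ge F$ fires, because its probe would be wrong. Hence $\rho^F\Gamma/g\ge2.24-2.13\ge1/10$.
\end{proof}

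We now finish the proof of the theorem. Plays that are not ordinary contribute at least $-21$ to $\E\Gamma$. By Lemma~\ref{lem:path}, ordinary plays with $F<J$ have $\Gamma\ge-360g\rho^{-2J}\ge-1$. Since $\E\Gamma\le21$, the same lemma gives
\[
\frac g{10}\,\E\big[\rho^{-F}\one\{\text{ordinary},\,F\ge J\}\big]\le43.
\]
As $F\le3.5\rho^{-F}$, we obtain $b\,\E[F\one\{\text{ordinary}\}]\le gJ+1505\le1506$. Plays that are not ordinary add at most $1$ to an agent's expected reward. By \eqref{eq:onpath}, that reward is at most $T/2+1507$. Comparing with \eqref{eq:firstbest} proves the theorem with $c=\beta g/4$ and $C=1507$. \qed

\subsection{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}

\paragraph{The prior.}
Let $\Delta=1/(100\sqrt T\,m^{3/8})$. The assumption on $T$ says that $T\Delta\ge1$. The \emph{safe} arm is Bernoulli with mean $1/2$. The \emph{risky} arm is Bernoulli with mean $1/2+\Delta$ with probability $1/10$, and with mean $1/2-\Delta$ otherwise.

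Fix a Nash equilibrium, and let $\PP_+$ and $\PP_-$ be the laws of the play in the two instances. Let $N_i(t)$ count agent $i$'s risky pulls in steps $1,\dots,t$. Set $\ell=\lceil128T^2\Delta^2\rceil\le129T^2\Delta^2$.

\begin{lemma}\label{lem:block}
For every agent $i$, step $t$ and integer $j\ge0$,
\[
\PP_-\big(N_i(t)>j+\ell\big)\le\tfrac18\PP_-\big(N_i(t)>j\big)+\tfrac18\PP_+\big(N_i(t)>j\big).
\]
\end{lemma}

\begin{proof}
\emph{Mark} those of agent $i$'s risky pulls numbered $j+1,\dots,j+\ell$ that occur by step $t$. Let $M$ be the number of marked pulls, $N=N_i(T)$, and $E=\{N_i(t)>j\}=\{M>0\}$.

Consider the deviation that pulls the safe arm in place of each marked pull, pretends that the reward came from the risky arm, and otherwise follows the equilibrium strategy on the pretended history. This is feasible because the scheme hides arms. Let $\PP'_\pm$ be the laws of the pretended play. They arise from the same process as $\PP_\pm$, except that marked rewards have mean $1/2$.

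Draw the marked rewards in advance as a vector of length $\ell$, independent of all other randomness. The divergence of $\mathrm{Ber}(1/2\pm\Delta)$ from $\mathrm{Ber}(1/2)$ is at most $4\Delta^2$. By Pinsker's inequality, the vectors of the two processes can be coupled to differ with probability at most $\Delta\sqrt{2\ell}\le\ell/(8T)$. The event $E$ is decided before the vector is first read, so it is independent of both vectors. The total variation distance between $\PP_\pm$ and $\PP'_\pm$ is therefore at most $\PP_\pm(E)\,\ell/(8T)$.

In units of $\Delta$, her equilibrium regret is $N$ in the bad instance and $T-N$ in the good one. Her regret under the deviation is $N-M$ and $T-N+M$ respectively, evaluated on the pretended play. Both lie in $[0,T]$. Since the deviation is not profitable,
\[
0.9\,\E_-M\le0.1\,\E_+M+\frac\ell8\big(0.9\,\PP_-(E)+0.1\,\PP_+(E)\big).
\]
Use $\E_-M\ge\ell\,\PP_-(N_i(t)>j+\ell)$ and $\E_+M\le\ell\,\PP_+(E)$, and divide by $0.9\ell$.
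\end{proof}

Let $L_t$ be the log-likelihood ratio of $\PP_+$ to $\PP_-$ for the entire play through step $t$. Only risky rewards affect it. Each adds $\pm\lambda$, where $\lambda=\ln\frac{1+2\Delta}{1-2\Delta}\le5\Delta$. Under $\PP_+$, each increment has conditional mean $2\Delta\lambda\le10\Delta^2$ and conditional variance at most $25\Delta^2$. Define
\[
f(t)=\PP_+\Big(\max_{s\le t}L_s\ge\ln2\Big),\qquad f(0)=0.
\]
For any event $E$ determined before the rewards of step $t$ are drawn, splitting on whether $L_{t-1}<\ln2$ gives
\begin{equation}\label{eq:change}
\PP_+(E)\le2\,\PP_-(E)+f(t-1).
\end{equation}

\begin{lemma}\label{lem:f}
$f(T)\le1/50$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$, and let $p_k=\PP_-(N_i(t)>k\ell)$. Lemma~\ref{lem:block} and \eqref{eq:change} give $p_{k+1}\le\frac38p_k+\frac18f(t-1)$, so $p_k\le2^{-k}+f(t-1)/5$. Let $z=m^{1/4}$ and $J=\lceil6z\rceil\le7z$. Applying \eqref{eq:change} again,
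\begin{equation}\label{eq:tail}
\PP_+\big(N_i(t)>J\ell\big)\le2y(t-1),\qquad\text{where }y(s)=f(s)+2^{-J}.
\end{equation}
Call each agent's first $J\ell$ risky pulls \emph{early} and the rest \emph{late}. Split $L_s$ into its early and late parts, and split each part into its drift and a martingale under $\PP_+$. Since $\ln2>2/3$, if $L_s\ge\ln2$ then one of these four terms is at least $1/6$.

\emph{Early pulls.} There are at most $n=mJ\ell$ of them. Since $T\Delta^2=10^{-4}z^{-3}$,
\[
n\Delta^2\le z^4\cdot7z\cdot129\,(T\Delta^2)^2\le10^{-5}/z.
\]
Their drift is at most $10n\Delta^2<1/6$. By the maximal Azuma--Hoeffding inequality, their martingale ever reaches $1/6$ with probability at most $\exp(-1/(72n\lambda^2))\le e^{-55z}$.

\emph{Late pulls.} Let $H_t$ count those made by step $t$. By \eqref{eq:tail}, $\E_+H_t\le2m\sum_{s<t}y(s)$, where the sum starts at $s=0$. By Markov's inequality, their drift reaches $1/6$ by step $t$ with probability at most $60\Delta^2\E_+H_t$. By Doob's maximal inequality applied to its square, their martingale does so with probability at most $900\Delta^2\E_+H_t$.

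Altogether, with $\kappa=1920\,m\Delta^2$,
\[
y(t)\le e^{-55z}+2^{-J}+\kappa\sum_{s=0}^{t-1}y(s)\qquad(0\le t\le T).
\]
Induction gives $y(t)\le(e^{-55z}+2^{-J})(1+\kappa)^t$. Since $\kappa T=0.192z$ and $z\ge1$,
\[
f(T)\le\big(e^{-55z}+2^{-6z}\big)e^{0.192z}\le1/50.\qedhere
\]
\end{proof}

Finally, fix an agent and a step, and let $x$ be the probability under $\PP_-$ that she pulls the risky arm. By \eqref{eq:change} and Lemma~\ref{lem:f}, under $\PP_+$ she pulls the safe arm with probability at least $0.98-2x$. Her expected regret in this step is at least
\[
\Delta\big(0.9x+0.1(0.98-2x)\big)\ge\Delta/11.
\]
Summing over the steps gives $\regret_i\ge T\Delta/11=\sqrt T/(1100\,m^{3/8})$. \qed

\section{Auxiliary Lemma}

The priors in Proposition~\ref{prop:sep} and Theorem~\ref{thm:lb} share the following structure. The names $v_1,v_2,\dots$ are independent and uniform in $[n]$, with $n>mT$. Arms of level $d$ whose name differs from $v_d$ pay $0$. Outside level $d$, the name $v_d$ affects only the one arm of level $d-1$ that announces it. Call a pull \emph{lucky} if its arm has level $d\ge1$ and name $v_d$, and $v_d$ was not announced in an earlier step.

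\begin{lemma}\label{lem:luck}
Under any strategies and communication scheme, given a history without lucky pulls, each unannounced $v_d$ is uniform over the names not yet tried at level $d$. The probability that some pull is lucky is at most $mT/(n-mT)$.
\end{lemma}

\begin{proof}
Such a history rules out the names already tried at level $d$, and it has the same likelihood under every other value of $v_d$. At least $n-mT$ values remain. So, given no lucky pull in earlier steps, each pull is lucky with probability at most $1/(n-mT)$. A union bound over the $mT$ pulls completes the proof.
\end{proof}

\end{document}
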